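# Where the catapult phase ends: linear networks with exponential and logistic loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Du, Xu and Liu [1] showed that a linear network with one hidden layer, trained on two identical inputs with opposite labels, has a catapult phase under both the exponential and the logistic loss. We ask where this phase ends, and find opposite answers for the two losses.

For the exponential loss at width $m$, the phase has length $\Theta(1/m)$, and a constant-factor gain in flatness requires a learning rate exponentially close to its upper end. We compute both the leading constant and the exponent. Just beyond the upper end lie islands of convergence, on which the minimum can be sharper than in lazy training. This disproves the monotone relation between learning rate and flatness proposed in [1].

For the logistic loss we allow any width and any dataset in which each input carries both labels. Gradient descent converges from every initialization if and only if $\eta\le\sqrt{2m}/G$, where $G$ is the value of the $\ell_1$ principal component problem for the inputs. Deciding this condition is coNP-complete.

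## 1 Introduction

Lewkowycz et al. [2] divided the learning rates of a wide network into three phases. In the **lazy phase** $\eta<\eta_0$, the neural tangent kernel (NTK) barely moves. In the **catapult phase** $\eta_0<\eta<\eta_1$, the loss rises and then falls into a flatter minimum. The **divergent phase** begins at $\eta_1$. In their model with squared loss and initial NTK $\lambda_0$, the boundaries are $2/\lambda_0$ and $4/\lambda_0$.

Huang et al. [1] carried this picture over to classification, using *degenerate data*, in which the same input appears with both labels. Their Theorem 2 states that a catapult phase exists for the exponential and the logistic loss alike. Their informal Corollary 1 states that, among convergent learning rates, larger ones give flatter minima. They locate $\eta_1$ only numerically.

An existence statement does not say whether a learning rate search would ever find the phase. We therefore ask where the phase ends and how much flatness it offers before it does. Our contributions are the following.

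- For the exponential loss, we find the length of the catapult phase up to $O(m^{-2})$. We also find the peak loss and the final curvature as explicit functions of $\frac1m\log\frac1{\eta_1-\eta}$ (Theorem 1).
- We show that the divergent phase contains intervals of convergent learning rates. Asymptotically they realize every stable value of the final curvature (Theorem 2).
- For the logistic loss, we find the exact threshold of global convergence at every width, in every dimension and on every degenerate dataset. It stays sharp under Gaussian initialization as $m\to\infty$ (Theorem 3).

## 2 Related Work

**Catapults with squared loss.** The analysis of [2] has been extended to quadratic models [3, 4]. Liang and Montúfar [5] derived the exact critical step size for scalar-vector factorization and showed that the selected minimum is unpredictable near it. Theirs is the closest analogue of our results for squared loss.

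**Lipschitz and subquadratic losses.** Ahn et al. [6] studied $\ell(xy)$ for convex, even, 1-Lipschitz $\ell$. They determined the limiting sharpness for $\eta<1$ and initializations away from the diagonals. Song and Yun [7] treated such losses for a two-layer linear network on one input. Atanasov et al. [8] obtained the scaling of the largest usable learning rate from experiments and toy models. Theorem 3 gives a necessary and sufficient condition, for any number of inputs and all initializations.

The local theory of Chen and Bruna [9] and Gan [10] uses the condition $3(\ell''')^2>\ell''\ell''''$ at the minimum. The degenerate exponential risk $\cosh$ violates it. Wang et al. [11] found that large learning rate effects tend to disappear for rapidly growing objectives. Theorems 1 and 2 determine what remains of these effects for $\cosh$.

**Large learning rates in classification.** For linear predictors on separable data, the logistic loss converges at every learning rate, while the exponential loss can diverge [12]. On non-separable data, logistic regression can cycle [13]. Kapoor and Ge [14] study a rank-one network on one or two separable points. These works do not locate the boundary considered here.

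**Canards.** A trajectory of a slow-fast system that follows a repelling branch is called a canard. Canards are known to occupy exponentially thin parameter ranges [15] and to occur for maps [16]. This idea guides Theorem 1, although the proof uses no result from that theory.

## 3 Background

### 3.1 Setup

The network is
$$f(x)=m^{-1/2}a^\top Wx,\qquad \theta=(a,W)\in\mathbb R^m\times\mathbb R^{m\times d}.$$
The loss $\mathcal L$ is the average of $\ell(yf(x))$ over the dataset, with $\ell(v)=e^{-v}$ or $\ell(v)=\log(1+e^{-v})$. Gradient descent is $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$.

A run *converges* if $\mathcal L_t\to\min\mathcal L$. The *sharpness* is the top eigenvalue of $\nabla^2\mathcal L$. For a given initialization, the divergent phase begins at
$$\eta_1=\sup\{\eta:\ \text{every learning rate in }(0,\eta)\text{ converges}\}.$$

### 3.2 Degenerate Datasets

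**Assumption 1.** The dataset is $\{(x_i,+1),(x_i,-1)\}_{i=1}^n$, with nonzero $x_i\in\mathbb R^d$.

We may assume that the inputs span $\mathbb R^d$, because the part of $W$ orthogonal to them neither moves nor affects the loss. The setting of [1] is the following special case.

**Assumption 2.** The dataset is $\{(1,+1),(1,-1)\}$, with $d=1$.

## 4 Theoretical results

### 4.1 Exponential Loss

Under Assumption 2, write $f=f(1)$ and let $\lambda=\|\theta\|^2/m$ be the NTK. Then $\mathcal L=\cosh f$, and the sharpness at a minimum is $\lambda$. As derived in [1],
$$
\begin{aligned}
f_{t+1}&=f_t-\eta\lambda_t\sinh f_t+\frac{\eta^2}{m}f_t\sinh^2f_t,\\
\lambda_{t+1}&=\lambda_t-\frac{4\eta}{m}f_t\sinh f_t+\frac{\eta^2}{m}\lambda_t\sinh^2f_t .
\end{aligned}\tag{1}
$$

We fix $u_0=|f_0|>0$ and $\lambda_0>0$, and let $m$ grow. Let $\eta_0$ be the smallest positive learning rate for which $f_1=-f_0$. For $z\ge u_0$, define
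$$
\eta_c=\frac{2u_0}{\lambda_0\sinh u_0},\qquad
\Lambda(z)=\frac{2z}{\eta_c\sinh z},
$$
$$
I(z)=\frac1{\eta_c^2}\int_{u_0}^{z}\Big(\coth v-\frac1v\Big)\frac{\log(2v\coth v-1)}{\sinh^2v}\,dv .
$$
The function $\Lambda$ decreases from $\lambda_0$ to $0$, and $I$ increases from $0$ to a finite limit $I(\infty)$.

**Theorem 1.** *Take the exponential loss under Assumption 2 and fix $Z>u_0$. The following hold for all large $m$.*

1. *We have $\eta_0=\eta_c+O(1/m)$ and*
$$\eta_1-\eta_0=\frac{\eta_c^3\sinh^2u_0}{2(u_0\coth u_0-1)}\cdot\frac1m+O(m^{-2}).$$
2. *For $\eta\le\eta_0$, the loss never increases. For $\eta_0<\eta\le\eta_1-e^{-mI(Z)}$, it first rises and then falls to its minimum. In the latter range, define $z$ by $\eta_1-\eta=e^{-mI(z)}$. Then, uniformly in $\eta$,*
$$\max_t\mathcal L_t=\cosh z+O\Big(\frac{\log m}{m}\Big),\qquad \lambda_\infty=\Lambda(z)+O\Big(\frac{\log m}{m}\Big).$$
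3. *For all but countably many $\eta\ge\eta_1+e^{-mI(Z)}$, the loss is unbounded.*

**Remark 1.** With $\lambda$ frozen and $\eta\lambda<2$, the output has a repelling two-cycle at $\eta\lambda\sinh|f|=2|f|$. Oscillation lowers $\lambda$ slowly, which moves this cycle outward. A catapult is a trajectory that balances on the moving cycle. Lowering $\lambda$ by a constant factor takes $\Theta(m)$ steps, and each step amplifies an error in $\eta$ by about $2f\coth f-1$. The exponent $mI$ sums the logarithms of these factors.

**Example 1.** Let $f_0=\lambda_0=1$. Then $\eta_c\approx1.70$ and $\eta_1-\eta_0\approx10.9/m$. Halving the curvature requires $z\approx2.45$, where $I(z)\approx0.033$. At $m=1000$, a width used in [1], this gives $e^{-mI(z)}<10^{-14}$.

Below $\eta_1$, Theorem 1 confirms to leading order that larger learning rates give flatter minima. Above $\eta_1$ this fails.

**Theorem 2.** *In the setting of Theorem 1, fix $\lambda_*\in(0,2/\eta_c)$. For all large $m$, there is a nonempty open interval of learning rates inside $(\eta_1,\eta_1+e^{-mI(Z)})$ on which the run converges, with*
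$$\min_t\lambda_t=m^{-1/3+o(1)},\qquad\max_t\mathcal L_t=m^{2/3+o(1)},\qquad\lambda_\infty=\lambda_*+o(1).$$

**Remark 2.** Since $\lambda_0<2/\eta_c$, we may take $\lambda_*>\lambda_0$. The resulting minimum is sharper than every minimum in Theorem 1(2), although its learning rate is larger. Thus Corollary 1 of [1] fails on an open set of learning rates, and the convergent learning rates do not form an interval.

### 4.2 Logistic Loss

Under Assumption 1, define
$$G=\max_{\|v\|=1}\frac1{2n}\sum_{i=1}^n|\langle v,x_i\rangle|=\max_{\sigma\in\{\pm1\}^n}\Big\|\frac1{2n}\sum_{i=1}^n\sigma_ix_i\Big\|,\qquad \eta_{\max}=\frac{\sqrt{2m}}{G}.$$

**Theorem 3.** *Take the logistic loss under Assumption 1, at any width $m\ge1$.*

1. *If $\eta\le\eta_{\max}$, every run converges and $\|\theta_t\|\le2\|\theta_0\|$. If $\eta<\eta_{\max}$, then*
$$\sum_{t\ge0}(\mathcal L_t-\log2)\le\frac{\|\theta_0\|^2}{2\eta\,(1-\eta^2/\eta_{\max}^2)}.$$
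2. *If $\eta\le\eta_{\max}$ and $m>d$, then for almost every initialization the sharpness tends to a limit of at most $2/\eta$.*
3. *If $\eta>\eta_{\max}$, then $\mathcal L_t\to\infty$ on a nonempty open set of initializations.*
4. *Fix the ratio $\eta/\eta_{\max}>1$ and take independent $\mathcal N(0,1)$ initial weights. Then $\liminf_{m\to\infty}\mathbb P(\mathcal L_t\to\infty)>0$. If $d=1$, this probability tends to $1$.*

Local stability is decided by an eigenvalue. Global convergence is decided by the $\ell_1$ principal component, which is known to be hard to compute [17].

**Corollary 1.** *Given integer inputs and a rational $\eta$, it is coNP-complete to decide whether every run in Theorem 3 converges, even for $m=1$.*

**Example 2.** Under Assumption 2, $G=1/2$ and $\eta_{\max}=\sqrt{8m}$. With Gaussian initialization, $\eta_1/\sqrt{8m}\to1$ in probability. A minimum with the initial NTK is already unstable for $\eta>8/\lambda_0$.

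Table 1 compares the three losses.

**Table 1.** The catapult phase of a wide linear network on one input.

| loss | lower end | upper end | length |
|---|---|---|---|
| exponential (Theorem 1) | $\eta_c+O(1/m)$ | $\eta_c+O(1/m)$ | $\Theta(1/m)$ |
| squared [2] | $2/\lambda_0$ | $4/\lambda_0$ | $\Theta(1)$ |
| logistic (Theorem 3) | $O(1)$ | $(1+o(1))\sqrt{8m}$ | $\Theta(\sqrt m)$ |

## 5 Discussion

The exponential and logistic losses are usually treated together because they agree on well-classified points. A catapult on degenerate data is driven by misclassified points, where they differ. As the network widens, the phase grows without bound for the logistic loss and shrinks to a point for the exponential loss.

Theorems 1 and 2 concern the two-point dataset of [1]. They do not describe all behavior within $e^{-m(I(\infty)-o(1))}$ of $\eta_1$. Theorem 3 relies on the evenness of the risk and on having one hidden layer. Exact boundaries for unbalanced labels and for deeper networks are not addressed here.

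## References

[1] W. Huang, W. Du, R. Y. D. Xu, C. Liu. Implicit bias of deep linear networks in the large learning rate phase. arXiv:2011.12547.

[2] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[3] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

[4] D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.

[5] S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.

[6] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via the "edge of stability". NeurIPS 2023.

[7] M. Song, C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS 2023.

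[8] A. Atanasov, A. Meterez, J. B. Simon, C. Pehlevan. The optimization landscape of SGD across the feature learning strength. arXiv:2410.04642.

[9] L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML 2023.

[10] E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653.

[11] Y. Wang, Z. Xu, T. Zhao, M. Tao. Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. arXiv:2310.17087.

[12] J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS 2023.

[13] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.

[14] R. Kapoor, R. Ge. Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835.

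[15] E. Benoît, J.-L. Callot, F. Diener, M. Diener. Chasse au canard. Collectanea Mathematica, 1981.

[16] A. Fruchard. Canards discrets. C. R. Acad. Sci. Paris, 1988.

[17] M. McCoy, J. A. Tropp. Two proposals for robust PCA using semidefinite programming. Electronic Journal of Statistics, 2011.

[18] J. de Leeuw, W. J. Heiser. Multidimensional scaling with restrictions on the configuration. Multivariate Analysis V, 1980.

[19] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.

## A Appendix

### A.1 Exponential loss

In this subsection $m$ is large. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $u_0,\lambda_0,Z,\lambda_*$. Put
$$u_t=|f_t|,\qquad \rho_t=\frac{\eta\lambda_t\sinh u_t}{2u_t},\qquad r_t=\log\rho_t,\qquad s_t=\frac{\eta^2}{m}\sinh^2u_t,$$
where $\sinh 0/0=1$. The function $\psi(u)=\log(\sinh u/u)$ is convex, with $\psi'(u)=\coth u-1/u\in(0,1)$ for $u>0$.

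If $f_t=0$, the iteration has stopped. Otherwise (1) reads
$$f_{t+1}=(1-2\rho_t+s_t)f_t,\qquad\lambda_{t+1}=(1+s_t-2s_t/\rho_t)\lambda_t.\tag{2}$$
The AM-GM inequality gives $\lambda_t\ge2u_t/\sqrt m$, so $s_t\le\rho_t^2$. From (1) we also have
$$\lambda_t-\lambda_{t+1}\le\frac{4\eta}{m}u_t\sinh u_t.\tag{3}$$

**Lemma 1.**

*(a) If $\rho_t<1$, then $u,\lambda,\rho$ are nonincreasing from time $t$ on, and $u\to0$.*

*(b) If $\eta\lambda_t\ge4$ or $\eta\lambda_t\rho_t\ge16$, then either $u$ is unbounded or $f_k=0$ for some $k$. The latter happens for only countably many $\eta$.*

*Proof.* (a) Assume $f_t\neq0$. The multiplier of $f_t$ in (2) lies in $[1-2\rho_t,(1-\rho_t)^2]\subset(-1,1)$, and $\lambda_{t+1}\le(1-s_t)\lambda_t$. So all three quantities decrease, and the argument repeats. If $\lim u_k>0$, then $s_k$ is bounded below and $\lambda_k\to0$. This contradicts $\lambda_k\ge2u_k/\sqrt m$.

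(b) Each $f_k$ is an entire function of $\eta$ that equals $f_0\ne0$ at $\eta=0$. This proves the countability claim. Now assume that $f$ never vanishes, and write $y=\eta\lambda$.

Suppose $y_t<4$ and $y_t\rho_t\ge16$. Then $\rho_t>4$, so $y_{t+1}\ge(1+s_t/2)y_t$. If $s_t>\rho_t$, this gives $y_{t+1}\ge8$. If $s_t\le\rho_t$, then $u_{t+1}\ge3u_t$ and $y_{t+1}\rho_{t+1}\ge16$. Hence either $u\to\infty$ or $y$ reaches $4$.

Once $y\ge4$, we have $\rho\ge2$ and $y$ is nondecreasing. Suppose that $u$ is bounded. If $y$ is also bounded, then
$$s_k(1-u_k/\sinh u_k)\le s_k(1-2/\rho_k)\to0,$$
so $u_k\to0$ and $s_k\to0$. Otherwise $y_k\to\infty$ while $s_k$ is bounded. In both cases $u_{k+1}/u_k\ge y_k-1-s_k\ge2$ eventually, a contradiction. ∎

We now follow the learning rates whose trajectories stay near the repelling cycle. Let
$$A_t=\{\eta>0:\ 1\le\rho_k\le7/4\text{ for all }k\le t\}.$$
Since $\rho_0=\eta/\eta_c$, we have $A_0=[\eta_c,7\eta_c/4]$. On $A_t$, for $k\le t$,
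$$(1-s_k)\lambda_k\le\lambda_{k+1}\le(1-s_k/7)\lambda_k.\tag{4}$$
Let $T$ be the first $t$ such that $\lambda_t<m^{-2/5}$ somewhere on $A_t$. A dot denotes $d/d\log\eta$, and we set
$$M_k=2\rho_ku_k\coth u_k-1.$$

**Lemma 2.** *The time $T$ is finite. For $t\le T$, the set $A_t$ is an interval $[\alpha_t,\beta_t]$ with $\rho_t(\alpha_t)=1$ and $\rho_t(\beta_t)=7/4$, and $\eta_1\ge\alpha_t$.*

*For $t<T$, let $\bar s$ be the maximum of $s_k$ over $k\le t$ and $\eta\in A_t$. Then $\bar s=o(1)$, and the following hold on $A_t$.*

*(a) $u_k\ge u_0/2$ for $k\le t$.*

*(b) $\dot r_k>0$ and $\log\dot r_k=\sum_{j<k}\log M_j+O(1+k\bar s)$ for $k\le t+1$.*

*(c) $\log\lambda_t$ varies by $O(\bar s)$ over $A_t$.*

*Proof.* Let $t<T$, $\eta\in A_t$ and $k\le t$. Since $\sinh u_k/u_k\le Cm^{2/5}$, we have $u_k\le\log m$ and $\bar s\le Cm^{-1/5}\log^2m$. In particular $u_{k+1}=(2\rho_k-1-s_k)u_k>0$.

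*Part (a).* There is nothing to prove unless $u$ decreases before time $k$. Let $j<k$ be the first index with $u_{j+1}<u_j$. Then $u_j\ge u_0$ and $\rho_j<1+s_j/2$. Using $\rho_k\ge1$ and $\lambda_k\le\lambda_j$, we get
$$\psi(u_k)\ge\log\frac2{\eta\lambda_j}=\psi(u_j)-r_j\ge\psi(u_0)-o(1).$$

*Part (b).* Let $b_k=\dot\lambda_k/\lambda_k$. Then
$$\dot r_k=1+b_k+\psi'(u_k)\dot u_k,\qquad\dot s_k=2s_k(1+\dot u_k\coth u_k).$$
Differentiating (2) gives
$$
\begin{aligned}
\dot u_{k+1}&=M_k\dot u_k+2\rho_ku_k(1+b_k)+O\big(s_ku_k(1+|\dot u_k|)\big),\\
b_{k+1}&=b_k+O\big(s_k(1+|\dot u_k|+|b_k|)\big).
\end{aligned}
$$
Initially $\dot u_0=b_0=0$, $\dot r_0=1$ and $\dot u_1=2u_0(\rho_0-s_0)\in[u_0,4u_0]$. By (a), there is a constant $\mu>1$ with $M_k\ge\max(\mu^2,u_k)$.

We show by induction on $k\ge1$ that $|b_k|\le\dot u_k$ and $\dot u_{k+1}\ge\mu\dot u_k$. If both hold at the earlier indices, a geometric sum gives
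$$|b_k|\le C\bar s\sum_{j<k}(1+\dot u_j)\le C\bar s\,\dot u_k.\tag{5}$$
Since $u_k\le M_k$, it follows that
$$\dot u_{k+1}=M_k\dot u_k(1+O(\bar s))+2\rho_ku_k\ge\mu\dot u_k.$$
This closes the induction, and (5) then holds for $k=t+1$ too.

The last display also gives
$$\log(\dot u_{k+1}/\dot u_k)=\log M_k+O(\bar s+\mu^{-k}).$$
By (5), (a) and $u_{t+1}\ge(1-s_t)u_t\ge u_0/4$, we have $\dot r_k\asymp\dot u_k$ for $1\le k\le t+1$. Summation proves (b).

*The intervals.* Suppose that $A_t$ has the stated form and $t<T$. By (b), $\rho_{t+1}$ is strictly increasing on $A_t$. At $\alpha_t$, both $u$ and $\lambda$ are multiplied by $1-s_t$, so
$$\rho_{t+1}(\alpha_t)\le1-s_t\le1-c/m.\tag{6}$$
At $\beta_t$ we have $u_{t+1}\ge2u_t$, so $\rho_{t+1}\ge(1-s_t)\rho_t\cosh u_t>7/4$. Hence $A_{t+1}$ has the stated form.

We have $\rho_0<1$ below $\alpha_0$, and $\rho_{k+1}<1$ on $[\alpha_k,\alpha_{k+1})$. Lemma 1(a) therefore gives $\eta_1\ge\alpha_t$. Finally, $T$ is finite by (4), since $s_k\ge c/m$.

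*Part (c).* By (5), $|b_t|\le C\bar s\,\dot r_t$. Integrate over $A_t$, on which $r_t$ increases by $\log(7/4)$. ∎

Let $t_*$ be the first $t$ such that $\lambda_t<\Lambda(Z+1)$ somewhere on $A_t$. For $t\le t_*$, (4) gives $\lambda_t\ge\Lambda(Z+1)/2$ on $A_t$. Hence $u_k\le C$ and $s_k\asymp1/m$ on $A_t$ for $k\le t$. It follows that $t_*\asymp m$ and $t_*<T$.

Define $z_k\ge u_0$ by $\lambda_k=\Lambda(z_k)$, and put $J_t=mI(z_t(\alpha_t))$. By Lemma 2(c),
$$mI(z_t)=J_t+O(1)\quad\text{on }A_t,\qquad t\le t_*.$$
Moreover $J_{t+1}=J_t+O(1)$ for $t<t_*$, and $J_{t_*}=mI(Z+1)+O(1)$.

**Lemma 3.** *For $t\le t_*$,*
$$\beta_t-\alpha_t\le Ce^{-J_t},\qquad\alpha_{t+1}-\alpha_t\ge\frac cme^{-J_t}.$$
*The loss is unbounded for all but countably many $\eta>\beta_t$. In particular $\eta_1\in A_t$.*

*Proof.* On $A_t$, for $k\le t$,
$$r_{k+1}=r_k+\log(1+s_k-2s_k/\rho_k)+\psi\big((2\rho_k-1-s_k)u_k\big)-\psi(u_k).\tag{7}$$
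Convexity of $\psi$ and $\rho_k-1\ge r_k$ give the first inequality below. Iterating it backward from $t$ gives the second:
$$r_{k+1}\ge(1+c)r_k-C/m,\qquad 0\le r_k\le C/m+C(1+c)^{k-t}.\tag{8}$$
Since $t=O(m)$, the errors $e_k=r_k+r_0+1/m$ satisfy $\sum_{k\le t}e_k\le C$.

By definition, $\eta=\eta_ce^{r_0}$ and $\psi(u_k)-\psi(z_k)=r_k-r_0$. Therefore
$$u_k=z_k+O(e_k),\tag{9}$$
$$\psi(z_{k+1})-\psi(z_k)=\log\frac{\lambda_k}{\lambda_{k+1}}=\frac{\eta_c^2\sinh^2z_k}{m}\big(1+O(e_k)\big).$$
Because $I'(z)=\psi'(z)\log(2z\coth z-1)/(\eta_c^2\sinh^2z)$, we obtain
$$m\big(I(z_{k+1})-I(z_k)\big)=\log M_k+O(e_k).$$
Summing and applying Lemma 2(b) shows that $\dot r_t\asymp\dot r_{t+1}\asymp e^{J_t}$ on $A_t$.

The first length bound follows because $r_t$ increases by $\log(7/4)$ on $A_t$. The second follows because, by (6), $r_{t+1}$ increases by at least $c/m$ on $[\alpha_t,\alpha_{t+1}]$.

Now let $\eta>\beta_t$, and let $k\le t$ be the first index with $\eta\notin A_k$. Then $\rho_k>7/4$, $u_k\ge u_0/4$ and $\lambda_k\ge\Lambda(Z+1)/2$. As long as the hypothesis of Lemma 1(b) fails and $\lambda\ge\Lambda(Z+1)/4$, both $\eta$ and $u$ are bounded by constants, so $s=O(1/m)$. Each such step at least doubles $u$, multiplies $\lambda$ by at least $1-C/m$, and increases $\rho$. Hence the hypothesis of Lemma 1(b) holds after $O(1)$ steps. ∎

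**Proof of Theorem 1.** By Lemma 3, $A_{t_*}$ contains $\eta_1$ and has length less than $e^{-mI(Z)}$. Part 3 follows from the same lemma.

*Part 1.* Put $\chi=u_0\coth u_0-1$ and $s_*=\eta_c^2\sinh^2u_0/m$. The rate $\eta_0$ is the smaller root of $\rho_0=1+s_0/2$, so
$$\log(\eta_0/\eta_c)=s_*/2+O(m^{-2}).$$

At $\eta=\eta_1\in A_{t_*}$, (8) gives $r_k=O(1/m)$ for $k\le t_*/2$. In this range $u_k=u_0+O(k/m)$ and $s_k=s_*+O((k+1)/m^2)$. Expanding (7) yields
$$r_{k+1}=(1+2\chi)r_k-(1+\chi)s_*+O\big((k+1)/m^2\big).$$
Divide by $(1+2\chi)^{k+1}$ and sum over $k<\lfloor t_*/2\rfloor$. The terminal term is exponentially small, so
$$\log(\eta_1/\eta_c)=r_0=\frac{1+\chi}{2\chi}s_*+O(m^{-2}).$$
Subtracting gives $\eta_1-\eta_0=\eta_cs_*/(2\chi)+O(m^{-2})$.

*Part 2.* Lemma 1(a) covers $\eta<\eta_c$. Every other $\eta\le\eta_1-e^{-mI(Z)}$ lies in $[\alpha_t,\alpha_{t+1})$ for some $t<t_*$. By part 1, this includes $[\eta_c,\eta_0]$.

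Since $\rho_{t+1}<1$, the loss decreases from time $t+1$ on. For $k\le t$,
$$\frac{u_{k+1}}{u_k}=\eta\lambda_k\frac{\sinh u_k}{u_k}-1-\frac{\eta^2}{m}\sinh^2u_k.$$
On the compact range in question, the right side increases with $\lambda_k$ and, for large $m$, with $u_k$. Since $\lambda$ decreases, once this ratio is at most $1$ it stays so. The first ratio exceeds $1$ exactly when $\eta>\eta_0$. This proves the claims about the shape of the loss.

Lemmas 2 and 3 give
$$\frac cme^{-J_t}\le\alpha_{t+2}-\alpha_{t+1}\le\eta_1-\eta\le\beta_t-\alpha_t\le Ce^{-J_t}.$$
As $I'$ is bounded below on $[u_0,Z+1]$, we conclude that $z=z_t+O(\log m/m)$.

Since $r_{t+1}<0$, the first inequality in (8) gives $r_k=O(1/m)$ for all $k\le t$. By (9) and the monotonicity of $z_k$, we get $\max_ku_k=z_t+O(1/m)$. This proves the formula for the peak loss.

It remains to show that $\lambda_\infty=\lambda_t+O(\log m/m)$. Since $\eta_c\lambda_0<2$, there is a constant $c_0\in(0,1/4)$ with $\eta\lambda_0/2\le1-2c_0$.

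While $1-c_0\le\rho_k<1$, we then have $u_k\ge c$, $u_{k+1}\le\rho_ku_k$ and $\lambda_{k+1}\le(1-c/m)\lambda_k$. Hence $|r_{k+1}|\ge(1+c)|r_k|+c/m$. This stage lasts $O(\log m)$ steps, so by (3) it changes $\lambda$ by $O(\log m/m)$.

Afterward $\rho_k\in[c,1-c_0]$ as long as $\lambda_k\ge\Lambda(Z+1)/4$, so $u_k$ decays at a fixed geometric rate. By (3), the further change in $\lambda$ is $O(1/m)$. In particular the lower bound on $\lambda_k$ is never violated. ∎

**Proof of Theorem 2.** Put
$$\lambda^\circ=\Big(\frac{4\lambda_*\log^2m}{9m}\Big)^{1/3}.$$
For some learning rate in $A_T$, the sequence $\lambda_t$ falls below $m^{-2/5}$, by factors $1-o(1)$. By Lemma 2(c), there is therefore a $t\in(t_*,T)$ with $\lambda_t=(1+o(1))\lambda^\circ$ throughout $A_t$. On this interval $\eta=\eta_c+o(1)$ and $u_t=(\frac13+o(1))\log m$.

Write $u,\lambda,\rho,s$ for the values at time $t+1$. On $A_t$ we have $\lambda=(1+o(1))\lambda^\circ$ and $u\asymp\log m$. Set $Q=\lambda\sqrt m/u=m^{1/6+o(1)}$. Then
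$$2\rho=Q\sqrt s,\qquad f_{t+2}/f_{t+1}=1-Q\sqrt s+s.$$
At $\alpha_t$ we have $s=o(1)$. At $\beta_t$ we have $u=(\frac56+o(1))\log m$, so $\sqrt s=m^{1/3+o(1)}>Q$. By continuity, some $\eta'\in(\alpha_t,\beta_t)$ has $\sqrt s=Q/2$.

At $\eta'$ we have $\rho=s=Q^2/4$. Hence $u_{t+2}=m^{1/3+o(1)}$ and $\lambda_{t+2}\ge\lambda$, so $\eta\lambda_{t+2}\rho_{t+2}>16$. This strict inequality persists near $\eta'$, and Lemma 1(b) gives $\eta_1\le\eta'$.

The ratio $f_{t+2}/f_{t+1}$ is negative at $\eta'$ and positive at $\beta_t$. It therefore vanishes at some $\eta^*\in(\eta',\beta_t)$. Since $\rho$ increases on $A_t$, at $\eta^*$ we have $1+s=2\rho\ge2\rho(\eta')\to\infty$. The equation $1+s=Q\sqrt s$ then gives $\sqrt s=(1+o(1))Q$.

Consequently $\sinh u=\sqrt{sm}/\eta=m^{2/3+o(1)}$ and $u=(\frac23+o(1))\log m$. By (2),
$$\lambda_{t+2}=\Big(1+s-\frac{4s}{1+s}\Big)\lambda=(1+o(1))\frac{m\lambda^3}{u^2}=\lambda_*+o(1).$$

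At $\eta^*$ we thus have $f_{t+2}=0$ and $\rho_{t+2}=\eta_c\lambda_*/2+o(1)\in(0,1)$. For $\eta$ close enough to $\eta^*$, the value $u_{t+2}$ is as small as we wish. It then decays geometrically, and (3) gives $\lambda_\infty=\lambda_*+o(1)$.

The largest loss and the smallest NTK both occur at time $t+1$, and they have the stated orders. Finally, $\eta_1<\eta^*$ and both lie in $A_{t_*}$, which locates the interval. ∎

### A.2 Logistic loss

Let $w=W^\top a/\sqrt m$. Then $\mathcal L=\log2+R(w)$, where
$$R(w)=\frac1n\sum_i\log\cosh\frac{\langle w,x_i\rangle}2,\qquad g=\nabla R(w)=\frac1{2n}\sum_i\tanh\Big(\frac{\langle w,x_i\rangle}2\Big)x_i.$$
The function $R$ is even and coercive, has positive definite Hessian, and vanishes at $0$. Moreover
$$R(w)\le\langle g,w\rangle,\qquad\|g\|\le G\max_i|\tanh(\langle w,x_i\rangle/2)|<G.\tag{10}$$

Put $h=\eta/\sqrt m$ and $K=(\|a\|^2I_d+W^\top W)/m$. A prime denotes the next iterate. The updates $a'=a-hWg$ and $W'=W-hag^\top$ give
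$$w'=w-\eta Kg+h^2\langle g,w\rangle g,\qquad\|\theta'\|^2=\|\theta\|^2-4\eta\langle g,w\rangle+\eta^2g^\top Kg.\tag{11}$$

**Proof of Theorem 3.**

*Part 1.* Take the inner product of the first equation in (11) with $g$, and substitute into the second:
$$\|\theta'\|^2-\|\theta\|^2=-\eta\langle g,w+w'\rangle-\eta(2-h^2\|g\|^2)\langle g,w\rangle.$$
By evenness and convexity,
$$R(w')=R(-w')\ge R(w)-\langle g,w+w'\rangle.$$
A similar reflection underlies step doubling in majorization algorithms [18]. The two displays show that $E=\|\theta\|^2-\eta R(w)$ satisfies
$$E'\le E-\eta(2-h^2\|g\|^2)\langle g,w\rangle.\tag{12}$$

The condition $\eta\le\eta_{\max}$ means $hG\le\sqrt2$. Under it, $E$ is nonincreasing and
$$\eta R(w)\le\eta G\|w\|\le\tfrac12hG\|\theta\|^2\le\|\theta\|^2/\sqrt2.$$
Hence $(1-2^{-1/2})\|\theta_t\|^2\le E_t\le\|\theta_0\|^2$, which gives the norm bound.

Since $w_t$ is bounded, (10) shows that $2-h^2\|g_t\|^2$ is bounded away from zero, even at $\eta=\eta_{\max}$. Summing (12) gives $\sum_tR(w_t)<\infty$, so the run converges. The explicit bound follows from $2-h^2\|g_t\|^2\ge2(1-\eta^2/\eta_{\max}^2)$.

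*Part 2.* We use the standard argument that unstable fixed points attract a null set, as in [19]. The Gram matrix $\Gamma=[a,W]^\top[a,W]$ evolves by the analytic map
$$\Phi(\Gamma)=B\Gamma B,\qquad B=\begin{pmatrix}1&-hg^\top\\-hg&I_d\end{pmatrix},$$
on the space of symmetric matrices. Since $D\Phi(0)$ is the identity, $\det D\Phi\neq0$ almost everywhere. So preimages of null sets under $\Phi$ are null. For $m>d$, the same holds for $\theta\mapsto\Gamma$, which is a submersion almost everywhere.

Because $R$ is strongly convex on bounded sets, part 1 gives $\sum_t\|w_t\|^2<\infty$. The diagonal blocks of $\Gamma_t$ change by $O(\|w_t\|^2)$ per step. Thus $\Gamma_t$ tends to a fixed point with $w=0$, and the sharpness tends to $\lambda_{\max}(K_\infty H)$, where $H=\nabla^2R(0)$.

At such a fixed point, $D\Phi$ is the identity on the diagonal blocks and acts as $I_d-\eta KH$ on $w$. It is diagonalizable with real eigenvalues, so we may choose an inner product that makes it self-adjoint.

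Suppose $\eta\lambda_{\max}(KH)>2$. Let $\Pi$ project onto the eigenspaces whose eigenvalues have modulus greater than $1$, and let $\nu>1$ be the least such modulus. Take a closed ball $U$ about the fixed point on which $D\Phi$ differs from its central value by at most $(\nu-1)/4$.

Let $\Delta$ be the difference of two orbits that stay in $U$. If $\|\Delta-\Pi\Delta\|\le\|\Pi\Delta\|$, then
$$\|\Delta'-\Pi\Delta'\|\le\tfrac{\nu+1}2\|\Pi\Delta\|\le\|\Pi\Delta'\|.$$
Iterating and using boundedness forces $\Delta=0$. So the closed set of points whose orbits stay in $U$ meets each translate of the range of $\Pi$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover these unstable fixed points. Taking iterated preimages under $\Phi$ proves part 2.

*Part 3.* Let $\sigma$ attain the maximum that defines $G$, and write $\frac1{2n}\sum_i\sigma_ix_i=Ge$ with $\|e\|=1$. Flipping $\sigma_i$ cannot increase the norm, so $2G\sigma_i\langle e,x_i\rangle\ge\|x_i\|^2/n>0$. Hence, for $w=\varphi e+w_\perp$ with $w_\perp\perp e$,
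$$\|w_\perp\|\le c|\varphi|\quad\Longrightarrow\quad\|\nabla R(w)-\operatorname{sign}(\varphi)Ge\|\le C\exp(-c|\varphi|).\tag{13}$$

Set $\gamma=hG>\sqrt2$ and
$$p=\frac{a+We}{\sqrt m},\qquad q=\frac{a-We}{\sqrt m},\qquad V=\frac{W(I_d-ee^\top)}{\sqrt m}.$$
Then $\varphi=\sqrt m(\|p\|^2-\|q\|^2)/4$ and $w_\perp=\sqrt m\,V^\top(p+q)/2$. If $g=\vartheta Ge+\zeta$, the update is
$$p'=(1-\vartheta\gamma)p,\qquad q'=(1+\vartheta\gamma)q,\qquad V'=V,\tag{14}$$
up to errors $O\big(\|\zeta\|(\|p\|+\|q\|+\|V\|_{\rm op})\big)$. For fixed $h$, none of the constants here or below depends on $m$.

Let $P=\|p\|\|q\|$, $\tau=\log(\|p\|/\|q\|)$ and $\kappa=\log\frac{\gamma+1}{\gamma-1}$. Call a step *ideal* if $\zeta=0$ and $\vartheta=\operatorname{sign}\tau$. It acts by
$$P\mapsto(\gamma^2-1)P,\qquad\tau\mapsto\tau-\kappa\operatorname{sign}\tau.$$

Fix $\tau^\circ$ with $0<|\tau^\circ|<\kappa$. Its ideal orbit alternates between two nonzero values. Let $3\delta$ be the smaller of their moduli. We claim that, for a large enough constant $P_*$,
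$$|\tau_0-\tau^\circ|<\delta,\quad P_0>P_*,\quad\|V_0\|_{\rm op}<2\qquad\Longrightarrow\qquad\mathcal L_t\to\infty.\tag{15}$$

Assume inductively, for all $j\le t$, that $\tau_j$ is within $2\delta$ of the ideal orbit of $\tau^\circ$, that $P_j\ge\frac12P_*(\gamma^2-1)^j$, and that $\|V_j\|_{\rm op}<3$. Then $\varphi_j$ has the ideal sign, and
$$\|p_j\|\asymp\|q_j\|\asymp\sqrt{P_j},\qquad|\varphi_j|\asymp\sqrt m\,P_j,\qquad\|w_{\perp,j}\|=O(\sqrt{mP_j}).$$
So (13) applies. Step $j$ deviates from an ideal step by $O(\sqrt{P_j}\exp(-cP_j))=O(1/P_j)$ in each of $\log\|p\|$, $\log\|q\|$ and $V$.

Since $\gamma^2-1>1$, these deviations sum to $O(1/P_*)$. This closes the induction for large $P_*$. Hence $|\varphi_t|\to\infty$, which proves (15). The conditions in (15) define a nonempty open set at every width.

*Part 4.* Here $h$ is fixed. Call $w^\circ$ *good* if $\nabla R(w^\circ)=\vartheta Ge$ for some $\vartheta$ such that $\log\big|\frac{1-\vartheta\gamma}{1+\vartheta\gamma}\big|$ is finite and not in $\kappa\mathbb Z$. Good points exist by the inverse function theorem at $0$. If $d=1$, all but countably many points are good.

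Given a good point, form a reference orbit. Start from $\Gamma/m=I_{d+1}$, apply (14) once with this $\vartheta$, and then take ideal steps. Along this orbit $V^\top p=V^\top q=0$ and $\|V\|_{\rm op}\le1$. From time $1$ on, $\tau$ never vanishes, it eventually alternates inside $(-\kappa,\kappa)$, and $P\to\infty$. So the reference orbit meets the conditions of (15) at some finite time.

Suppose $m\to\infty$ and $(w_0,\Gamma_0/m)\to(w^\circ,I_{d+1})$. By (13) and induction, $\Gamma_t/m$ tends to its reference value for each fixed $t$. Hence there is a neighborhood of $(w^\circ,I_{d+1})$ on which $\mathcal L_t\to\infty$ for all large $m$.

Under Gaussian initialization, $\Gamma_0/m\to I_{d+1}$ in probability and $w_0\to\mathcal N(0,I_d)$ in distribution. One such neighborhood gives the positive lower limit. If $d=1$, finitely many of them cover a set of values of $w_0$ whose Gaussian measure is arbitrarily close to $1$. ∎

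**Proof of Corollary 1.** By Theorem 3, some run fails to converge exactly when $\eta^2\|\sum_i\sigma_ix_i\|^2>8mn^2$ for some sign vector $\sigma$. So the problem is in coNP.

For hardness, take a graph on $n$ vertices, none of them isolated, and an integer $k\ge2$. Let $x_i$ be the row of vertex $i$ in an oriented incidence matrix. Then $\|\sum_i\sigma_ix_i\|^2$ is four times the size of the cut $\sigma$.

Take $m=1$ and a rational $\eta$ of polynomial bit length with $k-1\le2n^2/\eta^2<k$. Every run converges if and only if the graph has no cut of size at least $k$. This is the complement of the NP-complete problem MAX-CUT. ∎
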